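# Gel'fand n-Widths and the Price of Sampling in Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A function in a convex, centrosymmetric, uniformly bounded class $\mathcal F$ is observed with Gaussian noise at $n$ independent uniform points. We determine, up to constants, the largest risk of least squares compatible with a bound $d^k\le\tau_k$ on the Gel'fand widths of $\mathcal F$ in $L_2$. The result holds for every $n$, every noise level at least as large as the uniform bound, and every sequence for which $k^\gamma\tau_k$ is nonincreasing for some $\gamma>1/2$. The answer is Donoho's white noise bound plus an explicit sampling term, in which a logarithmic factor in the widths can change the *exponent* of the rate. For $1<\beta<3/2$ we construct a convex Donsker class with $d^k\asymp k^{-1}(\log k)^{-\beta}$ on which least squares has risk of exact order $n^{-1+1/(2\beta)}$. The minimax risk on this class, and the risk of least squares in white noise, are both $O(n^{-2/3})$. The matching upper bound comes from a maximal inequality for convex classes which involves only population entropy and loses no logarithms.

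**Key Words and Phrases.** Gel'fand widths. Random design. White noise approximation. Rademacher averages. Donsker classes. Inefficiency of least squares.

## 1 Introduction

Consider the observations
$$y_i=f(t_i)+sz_i,\qquad i=1,\dots,n,\tag{1}$$
with $z_i$ iid $N(0,1)$. Unless we say otherwise, the $t_i$ are iid uniform on $[0,1]$ and independent of the noise. The function $f$ belongs to a known class $\mathcal F$.

We call $\mathcal F$ *admissible* if it is convex, centrosymmetric and compact in $L_2[0,1]$, its members satisfy $|f|\le1$, and each member is the pointwise limit of a sequence from one countable subclass. (The last condition is the usual measurability hypothesis.) A *least-squares estimate* $\hat f$ is any measurable minimizer of $\sum(y_i-g(t_i))^2$ over $g\in\mathcal F$. Its risk is $R(\hat f)=\sup_{\mathcal F}E\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $L_2[0,1]$. The Gel'fand widths are
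$$d^k(\mathcal F)=\inf_{L_1,\dots,L_k}\ \sup\{\|f\|:\ f\in\mathcal F,\ L_1f=\dots=L_kf=0\},$$
the $L_i$ being continuous linear functionals.

Donoho (1990) showed that in white noise of level $\sigma$, widths of order $k^{-\alpha}$, $\alpha>1/2$, give least squares a risk $O(\sigma^{4\alpha/(2\alpha+1)})$. Putting $\sigma=s/\sqrt n$, he then obtained the rate $n^{-2/3}$ for decreasing functions from equispaced samples, a case with $\alpha=1$. That passage uses one fact besides the widths: the step function interpolating a decreasing function is again decreasing. We ask how much the widths say about sampled data without such help.

For a nonincreasing sequence $\tau=(\tau_k)_{k\ge1}$, put
$$\psi(u)=\min(u,u^{2/3}),\qquad \Lambda_n(\tau)=1+\sum_{j\ge0}\min\big\{2^j,\ \psi(\sqrt n\,2^j\tau_{2^j})\big\}.\tag{2}$$
Throughout, $\sigma=s/\sqrt n$.

**Theorem 1** *Let $\tau_k>0$, with $k^\gamma\tau_k$ nonincreasing for some $\gamma>1/2$. Let $n\ge1$, $s\ge1$, and*
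$$R_\tau(n,s)=\min\Big\{1,\ \inf_{k\ge1}(\tau_k^2+k\sigma^2)+\frac{s\,\Lambda_n(\tau)}n\Big\}.\tag{3}$$

*(a) If $\mathcal F$ is admissible and $d^k(\mathcal F)\le\tau_k$ for all $k\ge1$, then every least-squares estimate has $R(\hat f)\le C_\gamma R_\tau(n,s)$.*

*(b) There is such a class, finite-dimensional and depending on $n$ and $s$, on which every least-squares estimate has $R(\hat f)\ge c_\gamma R_\tau(n,s)$.*

*The positive constants depend only on $\gamma$.*

The infimum in (3) is the white noise bound, and the other term is the price of sampling. For $\tau_k=k^{-\alpha}$ that term is either infinite ($\alpha\le1$) or at most of the white noise order ($\alpha>1$). Between these cases, at the exponent of the decreasing functions, lies a continuum of other rates.

**Corollary 1** *Let $\tau_k=k^{-1}(\log ek)^{-\beta}$. Then, as $n\to\infty$,*
$$R_\tau(n,1)\asymp\begin{cases}1&0\le\beta\le1,\\ n^{-1+1/(2\beta)}&1<\beta<3/2,\\ n^{-2/3}\log n&\beta=3/2,\\ n^{-2/3}(\log n)^{1-2\beta/3}&\beta>3/2.\end{cases}$$

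In all four cases the white noise bound has order $n^{-2/3}(\log n)^{-2\beta/3}$. The polynomial loss in the second case occurs for one fixed class and one fixed function, and also in Donoho's own design.

**Theorem 2** *Let $1<\beta<3/2$ and $s=1$. There are an admissible class $\mathcal F$, Donsker for the uniform law, and a function $f\in\mathcal F$ such that $d^k(\mathcal F)\asymp k^{-1}(\log ek)^{-\beta}$, while every least-squares estimate satisfies*
$$E\|\hat f-f\|^2\ge c\,n^{-1+1/(2\beta)}$$
*for all large $n$. This holds both for the random design and for $t_i=i/n$.*

For the random design this order is exact, by Theorem 1(a). The proof of Theorem 1(a) compares two moduli of continuity. Let $Z$ be the isonormal process on $L_2[0,1]$, and set
$$\mathcal F_\rho=\{g\in\mathcal F:\|g\|\le\rho\},\qquad \omega(\rho)=E\sup_{\mathcal F_\rho}Z(g),\qquad \bar\Delta(\sigma)=\inf\{\rho>0:\sigma\omega(\rho)\le\rho^2\}.$$

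**Theorem 3** *Let $\mathcal F$ be admissible, and suppose that $\Lambda=\Lambda_n\big((d^k(\mathcal F))_{k\ge1}\big)$ is finite. With an absolute constant $C$, for every $\rho>0$,*
$$E\sup_{g\in\mathcal F_\rho}\frac1{\sqrt n}\sum_{i=1}^nz_ig(t_i)\le C\Big(\omega(\rho)+\frac{\Lambda}{\sqrt n}\Big).\tag{4}$$
*For every $s\ge0$, every least-squares estimate satisfies*
$$R(\hat f)\le C\Big(\bar\Delta(\sigma)^2+\frac{(1+s)\Lambda}n\Big).\tag{5}$$

No regularity of the widths is assumed here.

How do these results compare with earlier ones? For bounded classes, population entropy controls the *minimax* risk (Birgé, 1983; Yang and Barron, 1999). Bartl and Mendelson (2025) reach rates governed by the limiting Gaussian process with a procedure other than least squares. The standard bounds for least squares itself use empirical, uniform or bracketing entropy (van de Geer, 1990; Birgé and Massart, 1993), or involve a separate comparison of empirical and population norms (Kur, Putterman and Rakhlin, 2023). Talagrand (1987) described the sample trace of a Donsker class as an $\ell_1$ perturbation of a set that behaves well in $\ell_2$. The second term of (4) bounds the effect of such a perturbation for convex classes.

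The familiar examples of inefficient least squares rest on a divergent entropy integral (Birgé and Massart, 1993), on geometry that already defeats the method in the Gaussian sequence model (Chatterjee, 2014), or on heavy tails (Han and Wellner, 2019). Theorem 2 uses none of these. It does use the attraction of least squares to the richer parts of a class, a mechanism studied by Kur and Rakhlin (2021).

Sections 2–4 prove the upper bounds. Sections 5 and 6 give the constructions.

## 2 Least Squares in the Sampled-Data Model

Define
$$A(\rho)=\sup_{g\in\mathcal F_\rho}\sum_iz_ig(t_i),\qquad Q(\rho)=\sup_{g\in\mathcal F_\rho}\Big|\sum_ig(t_i)^2-n\|g\|^2\Big|.$$
The class $\mathcal F_\rho$ is admissible: shrink the members of the countable subclass radially into it. Hence these suprema are measurable. By convexity, $A(\rho)/\rho$ and $\omega(\rho)/\rho$ are nonincreasing.

The function $g=(\hat f-f)/2$ lies in $\mathcal F$ and satisfies $\sum g(t_i)^2\le s\sum z_ig(t_i)$. This inequality survives multiplication of $g$ by a number in $[0,1]$. Therefore
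$$\|\hat f-f\|\ge2\rho\quad\Longrightarrow\quad n\rho^2\le Q(\rho)+sA(\rho).\tag{6}$$

The exponent $2/3$ in (2) has a simple explanation. An interval of length $k/n$ holds about $k$ design points. Cut it into $N\gg k$ cells. The functions needed to place unit spikes on any $k$ cells lie in an $N$-dimensional octahedron of radius $k\sqrt{k/(nN)}$. Its widths of index proportional to $N$ are smaller than its radius by a factor of order $\sqrt N$. So the constraint at that index permits $k^{3/2}\approx\sqrt n\,N\tau_N$. Different dyadic values of $N$ can use different intervals, and their contributions add. Section 5 makes this rigorous. We first show that nothing worse can happen.

## 3 Rademacher Averages and Entropy Numbers

Let $e_N(\mathcal G)$ be the infimum of the radii for which $2^N$ balls of $L_2$ cover $\mathcal G$. With independent random signs $\epsilon_i$, put
$$\mathcal R_n(\mathcal G)=E\sup_{g\in\mathcal G}\sum_{i=1}^n\epsilon_ig(t_i).$$

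**Proposition 1** *Let $\mathcal G$ be admissible, with $\|g\|\le r$ on $\mathcal G$, and let $K\ge\max(1,nr^2)$. Then*
$$\mathcal R_n(\mathcal G)\le C\Big(r\sqrt{nK}+\sum_{2^j>K}\psi\big(\sqrt n\,2^je_{2^j}(\mathcal G)\big)\Big).$$

We may take $r>0$. We first reduce to finite dimension. Conditional expectation on a dyadic partition increases neither norms nor entropy numbers. As the partition is refined, it converges almost everywhere for each member of the countable subclass. By Fatou's lemma, we may assume that $\mathcal G$ consists of step functions on one partition. We work in the finite-dimensional space of those step functions, and identify each point with its cell.

Write $\zeta_i=(\epsilon_i,t_i)$. Among the maximizers of $\sum\epsilon_ig(t_i)$ over $\mathcal G$, let $T=T(\zeta_1,\dots,\zeta_n)$ be the one of least norm. It is a symmetric function of the $\zeta_i$, and it changes sign when all the $\epsilon_i$ do. In particular $ET=0$. Its orthogonal decomposition (Hoeffding, 1948) is
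$$T=\sum_{d=1}^n\ \sum_{|S|=d}T_d(\zeta_S),\qquad \sum_d\binom ndE\|T_d\|^2=E\|T\|^2\le r^2.\tag{7}$$
The first kernel is $T_1(\epsilon,x)=E[T\mid\zeta_1=(\epsilon,x)]=\epsilon v_x$, where $v_x\in\mathcal G$. With $t$ uniform,
$$\mathcal R_n(\mathcal G)=n\,E\,v_t(t).\tag{8}$$
Projecting (7) onto the orthogonal complement of a subspace $H$ gives
$$n\,E\operatorname{dist}^2(v_t,H)\le\sup_{g\in\mathcal G}\operatorname{dist}^2(g,H).\tag{9}$$

The next lemma is the main use of convexity. It shows that signed sums of the $v_x$ over a *larger* sample nearly belong to $5\mathcal G$. Isolating a linear term by combining noise operators is an idea from Pisier's estimate of the K-convexity constant (Pisier, 1989).

**Lemma 1** *For $m\ge n$, the sum $Y=\frac nm\sum_{i=1}^m\epsilon_iv_{t_i}$ satisfies $E\operatorname{dist}^2(Y,5\mathcal G)\le r^2(n/m)^3$.*

**Proof.** Independently replace each $\zeta_i$ by a fresh copy with probability $1/2$, and average $T$ over the replacements. The result $T^\circ$ takes values in $\mathcal G$, and its kernels are $2^{-d}T_d$. Hence $T'=4T^\circ-T$ takes values in $5\mathcal G$. Its kernels are $a_dT_d$, with $a_1=1$, $a_2=0$ and $|a_d|\le1$.

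Average $T'$ over all $n$-element subsamples of $\zeta_1,\dots,\zeta_m$. The average $U$ lies in $5\mathcal G$, and
$$U=\sum_da_d\frac{\binom nd}{\binom md}\sum_{S\subset\{1,\dots,m\},\,|S|=d}T_d(\zeta_S).$$
The term $d=1$ is $Y$. By orthogonality and (7),
$$E\|U-Y\|^2\le\sum_{d\ge3}\frac{\binom nd}{\binom md}\binom ndE\|T_d\|^2\le(n/m)^3r^2.\qquad\square$$

**Lemma 2** *Let $w_1,\dots,w_m$ be fixed vectors, $G=\sum w_i\otimes w_i$, and $\mathcal N$ a set of at most $2^N$ points. For $\lambda>0$,*
$$\operatorname{tr}G(G+\lambda)^{-1}\le2N+\lambda^{-1}E\operatorname{dist}^2\Big(\sum\epsilon_iw_i,\ \mathcal N\Big).$$

**Proof.** Let $\pi$ be a nearest point of $\mathcal N$ to $\sum\epsilon_iw_i$, and let $\mu=E[\epsilon\mid\pi]\in\mathbb R^m$. Suppose a value of $\pi$ has probability $p$ and conditional mean $a$. Jensen's inequality gives the familiar level-one bound
$$p\,e^{|a|^2}\le Ee^{\langle a,\epsilon\rangle}\le e^{|a|^2/2}.$$
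Thus $|a|^2\le2\log(1/p)$, and averaging gives $E|\mu|^2\le2N\log2$.

Let $\Gamma$ be the Gram matrix of the $w_i$, and $\Pi=\Gamma(\Gamma+\lambda)^{-1}$. Then $0\le\Pi\le I$ and $\Pi\le\Gamma/\lambda$. So
$$\operatorname{tr}\Pi=E\,\mu^T\Pi\mu+E(\epsilon-\mu)^T\Pi(\epsilon-\mu)\le2N+\lambda^{-1}E\Big\|\sum(\epsilon_i-\mu_i)w_i\Big\|^2.$$
The conditional mean $\sum\mu_iw_i$ predicts $\sum\epsilon_iw_i$ at least as well as $\pi$ does. Finally, $\Gamma$ and $G$ have the same nonzero eigenvalues. $\square$

We pass from the sample to the population by the leave-one-out argument for leverage scores (compare Cohen et al., 2015). Write $e_N=e_N(\mathcal G)$.

**Lemma 3** *Let $N\ge1$, $m\ge n$ and $\delta=5e_N+r(n/m)^{3/2}$. There are a subspace $H$ and a set $B\subset[0,1]$ with*
$$\dim H\le12N,\qquad |B|\le12N/m,\qquad n^2E[\operatorname{dist}^2(v_t,H);\ t\notin B]\le24\,m\delta^2.$$

**Proof.** Put $w_x=(n/m)v_x$, $\lambda=\delta^2/N$ and $G=\sum_{i\le m}w_{t_i}\otimes w_{t_i}$. Let $\mathcal N$ be an optimal $2^N$-point net for $5\mathcal G$. Lemma 1 gives $E\operatorname{dist}^2(Y,\mathcal N)\le\delta^2$. Applying Lemma 2 conditionally on the $t_i$, we get
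$$E\operatorname{tr}G(G+\lambda)^{-1}\le3N.$$
The same bound holds for $G'=\sum_{i<m}w_{t_i}\otimes w_{t_i}\le G$.

Set $\ell(x)=\langle w_x,(G'+\lambda)^{-1}w_x\rangle$. Exchangeability and the Sherman–Morrison formula give
$$E\operatorname{tr}G(G+\lambda)^{-1}=m\,E\langle w_{t_m},(G+\lambda)^{-1}w_{t_m}\rangle=m\,E\frac{\ell(t_m)}{1+\ell(t_m)}.$$
We can therefore fix $t_1,\dots,t_{m-1}$ so that
$$\operatorname{tr}G'(G'+\lambda)^{-1}+m\int_0^1\frac{\ell}{1+\ell}\le6N.$$

Let $H$ be spanned by the eigenvectors of $G'$ with eigenvalue at least $\lambda$, and let $B=\{\ell>1\}$. Then $\dim H\le12N$, and both $|B|$ and $\int_{B^c}\ell$ are at most $12N/m$. Since $\operatorname{dist}^2(w_x,H)\le2\lambda\ell(x)$ and $nv_x=mw_x$, the last assertion follows. $\square$

We also need a classical volume estimate.

**Lemma 4** *There is a subspace $H$ with $\dim H\le N$ and $\sup_{\mathcal G}\operatorname{dist}(g,H)\le5\sqrt N\,e_N$.*

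**Proof.** Choose $g_1,\dots,g_N\in\mathcal G$, each as far as possible from the span of its predecessors. Let $H$ be their span and $a=\sup_{\mathcal G}\operatorname{dist}(g,H)$. If $a>0$, the convex hull of the $\pm g_i$ has $N$-dimensional volume at least $(2a)^N/N!$. It is covered in $H$ by $2^N$ balls, each of volume at most $(2\pi e/N)^{N/2}e_N^N$. Compare the volumes, using $N!\le N^N$. $\square$

**Proof of Proposition 1.** For each $j\ge-1$ we shall choose a subspace $H_j$ of dimension at most $12\cdot2^j$ and a set $B_j$. We take $H_{-1}=\{0\}$, and for all sufficiently large $j$ we take the whole space, with $B_j=\emptyset$. Put
$$D_j=n\big(E[\operatorname{dist}^2(v_t,H_j);\ t\notin B_j]\big)^{1/2}.$$

Let $P_j$ be the orthogonal projection onto $V_j=H_{-1}+\dots+H_j$. Let $\kappa_j(x)$ be the sum of the squares at $x$ of an orthonormal basis of $V_j$. Then
$$\big|((P_{j+1}-P_j)v_x)(x)\big|\le\kappa_{j+1}(x)^{1/2}\operatorname{dist}(v_x,H_j),\qquad \int\kappa_{j+1}\le48\cdot2^j.$$
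On $\bigcup B_j$ we use $|v_x(x)|\le1$. Off this set we telescope $v_x$ and apply Cauchy–Schwarz. By (8),
$$\mathcal R_n(\mathcal G)\le\sum_{j\ge-1}\big(n|B_j|+7\cdot2^{j/2}D_j\big).\tag{10}$$

If $2^j\le K$, take $H_j=\{0\}$ and $B_j=\emptyset$. By (9), $D_j\le r\sqrt n$. These terms total at most $Cr\sqrt{nK}$.

Now let $N=2^j>K$ and $u=\sqrt n\,Ne_N$. Since $e_N\le r$ and $r\sqrt n\le\sqrt N$, we have $u\le N^{3/2}$.

If $u\le1$, take $H_j$ from Lemma 4 and $B_j=\emptyset$. By (9), $\sqrt N D_j\le5u$.

If $u>1$, use Lemma 3 with $m=\lceil nNu^{-2/3}\rceil\ge n$. Then $n|B_j|\le12u^{2/3}$, and
$$\sqrt N D_j\le25\sqrt{Nm}\,e_N+5r\sqrt{nN}\,\frac nm\le(25\sqrt2+5)\,u^{2/3}.$$

In either case the $j$th term of (10) is at most $C\psi(u)$. $\square$

## 4 Gel'fand n-widths and the Sampled Modulus

We use the following case of Carl's inequality.

**Proposition 2 (Carl, 1981)** *For $\mathcal G\subset L_2$ convex, compact and centrosymmetric,*
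$$N^2e_N(\mathcal G)\le C\max_{0\le l<N}(l+1)^2d^l(\mathcal G).$$

Write $d^l=d^l(\mathcal F)$, so that $d^l(\mathcal F_\rho)\le\min(\rho,d^l)$. Use the first of these bounds when $l+1\le2K$ and the second otherwise. For $2^j>K\ge1$ this gives
$$e_{2^j}(\mathcal F_\rho)\le C\,4^{-j}\Big(K^2\rho+\sum_{K<2^i\le2^j}4^id^{2^i}\Big).\tag{11}$$

**Proof of Theorem 3.** Put $r_0=\sqrt{\Lambda/n}$ and $u_i=\sqrt n\,2^id^{2^i}$. We write $\|X\|_{(4)}=(EX^4)^{1/4}$.

*Step 1: the radius $r_0$.* If $2^i>\Lambda$, the $i$th minimum in (2) must equal $\psi(u_i)$. Hence $\sum_{2^i>\Lambda}\psi(u_i)\le\Lambda$. By (11) with $K=\Lambda$, for $2^j>\Lambda$,
$$\sqrt n\,2^je_{2^j}(\mathcal F_{r_0})\le C\Big(\Lambda^{3/2}\cdot\Lambda2^{-j}+\sum_{\Lambda<2^i\le2^j}2^{i-j}u_i\Big).$$
The function $\psi$ is increasing and subadditive, and $\psi(au)\le a^{2/3}\psi(u)$ for $0\le a\le1$. Summing geometric series gives
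$$\sum_{2^j>\Lambda}\psi\big(\sqrt n\,2^je_{2^j}(\mathcal F_{r_0})\big)\le C\Lambda.$$
Proposition 1, with sample size $l\le n$ and $K=\Lambda$, now yields
$$\mathcal R_l(\mathcal F_{r_0})\le C(l/n)^{1/3}\Lambda.$$
Write $z_i=\epsilon_i\int_0^\infty1\{|z_i|>x\}\,dx$, and take the supremum inside the integral. Conditioning on the $|z_i|$ and using Jensen's inequality, we get
$$EA(r_0)\le C\Lambda\int_0^\infty\Pr\{|z_1|>x\}^{1/3}dx\le C\Lambda.$$

*Step 2: fourth moments.* Let $\bar A(\rho)$ be the expectation of $A(\rho)$ given the design. Since $A(\rho)$ is a seminorm of a Gaussian vector, its conditional moments are equivalent, and
$$\|A(\rho)\|_{(4)}\le C\|\bar A(\rho)\|_{(4)}.\tag{12}$$

Deleting one observation decreases $\bar A(r_0)$ by an amount in $[0,1]$. Testing on the maximizer for the full sample shows that these decrements sum to at most $\bar A(r_0)$. A variable $X$ with these properties is self-bounding, and obeys $Ee^X\le e^{(e-1)EX}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.12). As $\Lambda\ge1$, we obtain $\|\bar A(r_0)\|_{(4)}\le C\Lambda$.

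Next apply symmetrization, the contraction principle for $x\mapsto x^2$ on $[-1,1]$, and the domination of Rademacher by Gaussian sums (Ledoux and Talagrand, 1991). They give
$$\|Q(\rho)\|_{(4)}\le C\|A(\rho)\|_{(4)}\le C\Lambda\rho/r_0=Cn\rho r_0,\qquad\rho\ge r_0.\tag{13}$$

*Step 3: comparison with white noise.* Put $\Theta^2=1+Q(r_0)/\Lambda$, so that $\|\Theta\|_{(4)}\le C$. If $g\in\mathcal F$ and $\|g\|\ge r_0$, rescaling $g$ to norm $r_0$ shows that
$$\sum g(t_i)^2\le\Theta^2n\|g\|^2.$$
Let $\mathcal N$ be a maximal $2r_0$-separated subset of $\mathcal F_\rho$. The last inequality applies to half the difference of any two distinct points of $\mathcal N$. Also $\mathcal F_\rho\subset\mathcal N+2\mathcal F_{r_0}$. By the Sudakov–Fernique inequality,
$$\bar A(\rho)\le\Theta\sqrt n\,\omega(\rho)+2\bar A(r_0).$$
With (12), this gives
$$\|A(\rho)\|_{(4)}\le C(\sqrt n\,\omega(\rho)+\Lambda),\tag{14}$$
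which implies (4).

*Step 4: the risk.* Let $r^2=\bar\Delta(\sigma)^2+(1+s)\Lambda/n$. For $\rho\ge r$ we have $\sigma\omega(\rho)\le\rho r$. Hence (13) and (14) give $\|Q(\rho)+sA(\rho)\|_{(4)}\le Cn\rho r$. By (6) and Markov's inequality,
$$\Pr\{\|\hat f-f\|\ge2\rho\}\le C(r/\rho)^4.$$
Integration gives (5). $\square$

**Proof of Theorem 1(a).** The risk is at most 4, so we may suppose that $\Lambda_n(\tau)<\infty$. Dudley's (1967) entropy bound and (11) give, for every integer $k\ge1$,
$$\omega(\rho)\le C\Big(\rho+\sum_j2^{j/2}e_{2^j}(\mathcal F_\rho)\Big)\le C\Big(\rho\sqrt k+\sum_{2^i>k}2^{i/2}\tau_{2^i}\Big)\le C_\gamma\sqrt k\,(\rho+\tau_k).$$
Therefore $\bar\Delta(\sigma)^2\le C_\gamma(\tau_k^2+k\sigma^2)$. Insert this in (5), and use $\Lambda\le\Lambda_n(\tau)$. $\square$

## 5 Octahedra and Lower Bounds

Intervals are now of the form $(a,b]$. An *octahedron* of dimension $q$ and radius $a$ is the convex hull of $\pm a\phi_1,\dots,\pm a\phi_q$, with the $\phi_i$ orthonormal.

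Call $\mathcal S_J$ a *spike class* on an interval $J$ if:

- it is a finite-dimensional, compact, convex, centrosymmetric set of step functions;
- its members vanish off $J$ and are bounded by 1;
- for each $x\in J$, some member equals 1 at $x$.

For the basic example, cut $J$ into $q$ equal cells and put a Haar function with values $\pm1$ on each. Let $\mathcal O(J,q)$ be the convex hull of these functions and their negatives. It is a spike class, and an octahedron of dimension $q$ and radius $\sqrt{|J|/q}$. For fixed $J$, the sets $\mathcal O(J,2^j)$, $j\ge0$, are mutually orthogonal.

Spikes have little effect on the loss by themselves. The next lemma makes least squares give up a real signal in order to use them.

**Lemma 5** *Let $s\ge1$. Let $J_1,\dots,J_M$ be adjacent intervals of length $p\le1/n$, carrying spike classes, and suppose that $\nu=nMp\ge100s$. Let $I$ be an interval disjoint from them, with $|I|=sMp/20$. Put $h=1_I$, $\mathcal S=\sum_l\mathcal S_{J_l}$, and*
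$$\mathcal F=\operatorname{conv}(\{\pm h\}\cup\mathcal S)=\{\theta h+(1-|\theta|)g:\ |\theta|\le1,\ g\in\mathcal S\}.$$
*If $f=h$, then under the random or the equispaced design every least-squares estimate has*
$$E\|\hat f-h\|^2\ge10^{-4}sMp.$$

**Proof.** Put $\xi_i=sz_i$ and $J=\bigcup J_l$. Let $n_I$ and $n_J$ count the design points in $I$ and $J$. Let $L(g)$ be the residual sum of squares of $g$ minus that of $h$. If $\hat\theta$ is the value of $\hat f$ on $I$, then $|\hat f|\le1-\hat\theta$ on $J$. Consequently
$$L(\hat f)\ge-2(1-\hat\theta)D,\qquad D=\Big|\sum_{t_i\in I}\xi_i\Big|+\sum_{t_i\in J}|\xi_i|.$$

We choose a competitor $g\in\mathcal S$. On each $J_l$ containing exactly one design point $t_i$, let $g(t_i)$ be $\xi_i$ truncated to $[-1,1]$. On the other intervals let $g=0$. Then
$$L(g)\le n_I+2\sum_{t_i\in I}\xi_i-{\sum}'\min(\xi_i^2,|\xi_i|),$$
where $\sum'$ runs over these solitary points.

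The expected number of solitary points is $\nu(1-p)^{n-1}\ge\nu/3$ in the random design. It is at least $\nu-1$ in the equispaced design. Moreover
$$E\min(\xi_i^2,|\xi_i|)\ge sE[|z_1|;|z_1|>1]\ge0.48s,\qquad En_I\le s\nu/20+1\le0.06s\nu.$$
Hence $EL(g)\le-0.1s\nu$. Also
$$(ED^2)^{1/2}\le s(En_I)^{1/2}+s(En_J^2)^{1/2}\le s\sqrt{0.06s\nu}+s(\nu+1)\le1.1s\nu.$$
Since $L(\hat f)\le L(g)$, Cauchy–Schwarz gives $E(1-\hat\theta)^2\ge22^{-2}$. Finally, $\|\hat f-h\|^2\ge(1-\hat\theta)^2|I|$. $\square$

To control the widths we use the following theorem.

**Proposition 3 (Kashin, 1977; Garnaev and Gluskin, 1984)** *An octahedron of radius 1 and dimension at most $N$ has*
$$d^m\le C\sqrt{\frac{\log(eN/(m+1))}{m+1}},\qquad0\le m<N.$$

**Lemma 6** *Let $\tau$ be as in Theorem 1. For $j\ge0$, let $\mathcal K_j$ be mutually orthogonal octahedra of dimension at most $2^j$ and radius at most $2^{j/2}\tau_{2^{j+3}}$. Then*
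$$d^{k-1}\Big(\sum_j\mathcal K_j\Big)\le A_\gamma\tau_k,\qquad k\ge1,$$
*where $A_\gamma\ge1$ depends only on $\gamma$.*

**Proof.** The sum of the radii is at most $C_\gamma\tau_8$, which settles $k\le3$. Otherwise choose $i\ge0$ with $2^{i+2}\le k<2^{i+3}$. By orthogonality, we can impose linear conditions on each summand separately.

Annihilate $\mathcal K_0,\dots,\mathcal K_i$. For $l\ge1$, spend $\lfloor2^i/l^2\rfloor$ conditions on $\mathcal K_{i+l}$. This uses fewer than $2^{i+2}$ conditions. By Proposition 3, any element satisfying them has norm at most
$$C\sum_{l\ge1}\tau_{2^{i+l+3}}\sqrt{l^22^l\log(el^22^l)}\le C\tau_k\sum_{l\ge1}l^{3/2}2^{-(\gamma-1/2)l}.\qquad\square$$

**Proof of Theorem 1(b).** It suffices to attain each of the two terms in (3), truncated at 1, with a separate class.

*The white noise term.* Let $k\ge1$ be the least integer with $\tau_k^2\le k\sigma^2$, and put $b=\min(1,\sigma\sqrt{k/2})$. Take the step functions on $k$ equal intervals that are bounded by $b$. Their widths satisfy $d^l\le b\le\tau_l$ for $1\le l<k$, and vanish for $l\ge k$.

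Adjacent vertices of this cube have Kullback–Leibler divergence $2b^2/(k\sigma^2)\le1$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimate has risk at least $cb^2$. Moreover $b^2\ge\frac14\min(1,\tau_k^2+k\sigma^2)$.

*The sampling term.* Put $u_j=\sqrt n\,2^j\tau_{2^{j+3}}/(2A_\gamma)$. We make a list of spike classes, each to be placed on its own interval of length $1/n$.

If $u_j\ge1$, let $k_j=\lfloor\min(2^j,u_j^{2/3})\rfloor$ and $q_j=\lfloor2^j/k_j\rfloor$. List $k_j$ classes of the form $\mathcal O(J,q_j)$. Their sum lies in an octahedron of dimension at most $2^j$ and radius
$$k_j(nq_j)^{-1/2}\le\sqrt2\,k_j^{3/2}(n2^j)^{-1/2}\le2^{j/2}\tau_{2^{j+3}}/A_\gamma.\tag{15}$$

Group the indices with $u_j<1$ into disjoint finite sets $G$ with $1\le\sum_Gu_j<2$, leaving a remainder of total less than 1. For each group, list the spike class
$$\sum_{j\in G}\lambda_j\,\mathcal O(J,2^j),\qquad\lambda_j=u_j\Big/\sum_{i\in G}u_i.$$
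Since $\lambda_j\le u_j$, its $j$th summand also has radius at most the right side of (15).

The length $M_0\le\infty$ of the list satisfies $2M_0+1\ge\sum_j\min\{2^j,\psi(u_j)\}$. Using $\psi(au)\ge a\psi(u)$ for $0\le a\le1$, and shifting the index by three, we get $\Lambda_n(\tau)\le C_\gamma(M_0+1)$. So, with $M=\min(M_0,\lfloor n/(2s)\rfloor)$,
$$\min\{1,\ s\Lambda_n(\tau)/n\}\le C_\gamma\,s(M+1)/n.\tag{16}$$

If $M<100s$, the left side of (16) is at most $C_\gamma\min(1,\sigma^2)$, and the cube above already attains it.

Otherwise apply Lemma 5 to $M$ classes from the list, with $p=1/n$. The intervals fit in $(0,1]$, since their total length is at most $1/2+1/40$. The risk is at least $10^{-4}sM/n$, which suffices by (16). The single condition $\int_If=0$ reduces $\mathcal F$ to $\mathcal S$. Hence Lemma 6 and (15) give $d^k(\mathcal F)\le d^{k-1}(\mathcal S)\le\tau_k$. $\square$

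## 6 Application: Inefficiency on a Donsker Class

In this section $s=1$ and $\tau_k=k^{-1}(\log ek)^{-\beta}$. Constants may depend on $\beta$.

**Proof of Corollary 1.** The argument of $\psi$ in (2) has order $\sqrt n(1+j)^{-\beta}$. The series therefore diverges when $\beta\le1$.

For $\beta>1$, put $j_1=n^{1/(2\beta)}$ and define $j_0$ by $2^{j_0}=n^{1/3}(\log n)^{-2\beta/3}$. Then
$$\Lambda_n(\tau)\asymp2^{j_0}+n^{1/3}\sum_{j_0<j\le j_1}j^{-2\beta/3}+\sqrt n\sum_{j>j_1}j^{-\beta}.$$
The last term has order $j_1$. The middle term has order $j_1$, $n^{1/3}\log n$ or $n^{1/3}(\log n)^{1-2\beta/3}$, according as $\beta$ is below, at or above $3/2$. The white noise term in (3) has order $2^{j_0}/n$, and is smaller. $\square$

**Proof of Theorem 2.** For $m\ge2$, put $p_m=2^{-2\beta m}$. Take $2^m$ adjacent intervals $J_j$ of length $p_m$, indexed by $2^m\le j<2^{m+1}$. Take also an interval $I_m$ of length $2^mp_m/20$. The total length over all $m$ is less than 1, so all the intervals can be made disjoint. With $h_m=1_{I_m}$, set
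$$\mathcal F^{(m)}=\operatorname{conv}\Big(\{\pm h_m\}\cup\sum_{2^m\le j<2^{m+1}}\mathcal O(J_j,2^j)\Big),\qquad \mathcal F=\sum_m\mathcal F^{(m)},\qquad f=\sum_mh_m.$$
The summands are finite-dimensional and compact, and have disjoint supports. Hence $\mathcal F$ is admissible.

*Widths.* The octahedron $\mathcal O(J_j,2^j)$ has radius $2^{-j/2-\beta m}\asymp2^{j/2}\tau_{2^{j+3}}$. Impose the conditions of Lemma 6, together with orthogonality to $h_2,\dots,h_{k+1}$. This gives $d^{2k}(\mathcal F)\le C\tau_k+2^{-k/2}$.

Conversely, $\mathcal O(J_j,2^j)\subset\mathcal F$ contains a $2^j$-dimensional ball of radius $2^{-j-\beta m}\asymp\tau_{2^j}$. That radius is a lower bound for $d^k$ when $k<2^j$. Thus $d^k(\mathcal F)\asymp\tau_k$.

*The Donsker property.* Let $P$ run over all the intervals $J_j$ and $I_m$. Since $\beta>1$, the sum $a=\sum_P|P|^{1/2}$ is finite. Let $\Psi(t)$ have one coordinate $|P|^{-1/4}\phi(t)$ for each Haar function or indicator $\phi$ used on $P$. Then $E\|\Psi(t)\|_{\ell_2}^2=a$. Each member of $\mathcal F$ has the form $\langle b,\Psi(\cdot)\rangle$ with $\|b\|_{\ell_2}^2\le a$. The central limit theorem in $\ell_2$ shows that $\mathcal F$ is Donsker.

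*Risk.* The least-squares problem separates over $m$, so the $m$th component of $\hat f$ is a least-squares estimate over $\mathcal F^{(m)}$. For large $n$, choose $m$ with $2^{-2\beta}<np_m\le1$. Then $n2^mp_m\ge2^m/8\ge100$. In either design, Lemma 5 gives
$$E\|\hat f-f\|^2\ge10^{-4}\,2^mp_m=10^{-4}\,p_m^{1-1/(2\beta)}\ge c\,n^{-1+1/(2\beta)}.\qquad\square$$

This class has $d^k=O(1/k)$. By Donoho's theorem, least squares in white noise of level $n^{-1/2}$ has risk $O(n^{-2/3})$ on it. By Carl's inequality, its $\varepsilon$-entropy is $O(1/\varepsilon)$. So its minimax risk under the random design is also $O(n^{-2/3})$ (Yang and Barron, 1999). The slower rate arises only when least squares and sampling are combined. As $\beta$ varies, every exponent strictly between $1/2$ and $2/3$ occurs.

## 7 Discussion

### 7.1 Convexity

Proposition 1 fails for general bounded classes. Consider the step functions on $q$ equal cells with values in $\{0,\pm1\}$ and at most $n$ nonzero values. Their norms are at most $\sqrt{n/q}$, and there are at most $(2q+1)^n$ of them. As $q\to\infty$, the Rademacher average tends to $n$, while the bound of Proposition 1 with $K=1$ tends to zero.

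### 7.2 Small noise and irregular widths

For fixed $0<s<1$, Theorem 1 remains true with constants depending also on $s$. The upper bound follows from Theorem 3. For the lower bound, multiply the class constructed for unit noise by $s$. We do not claim that (5) is sharp uniformly as $s\to0$, or for width sequences that violate the regularity assumption of Theorem 1.

### 7.3 Choice of design

For equispaced points there can be no analogue of Theorem 1(a): the multiples of $\sin(\pi nt)$ form a one-dimensional class that vanishes on the design. A design adapted to $\mathcal F$ is a different matter. We do not know whether, for regular summable widths, suitable points and weights can always remove the sampling term from (3).
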